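\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Control Time Estimates for Single-Input Bilinear Quantum Systems with an Isotropic Control Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the estimates of Chambrion and Mendico for the state-to-state control time of a $d$-level quantum system with one unbounded input and an isotropic random control operator. For the upper bound, we align the phases of the state so that all couplings feed one coordinate at once. For the lower bound, we average an elementary inequality over pairs of basis states. If $v_d>0$ is the empirical variance of the drift spectrum, the control time is always at least $(2-(d-1)^{-1/2})/\sqrt{v_d}$, and it is at most $50\,\epsilon^{-3/2}d/\sqrt{v_d}$ with probability at least $1-\epsilon$. We recover the known time estimates in the Lyapunov, geometric and dominance regimes. The upper bounds gain a factor $\sqrt d$, and the Lyapunov condition is no longer needed.
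\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Control time of a single-input quantum system}

Let $d\ge2$, let $A=i\,\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with real $\lambda_m$, and let $B\in\mathfrak u(d)$. We study the system
\[
\dot\psi(t)=\big(A+u(t)B\big)\psi(t)
\]
on the unit sphere of $\mathbb C^d$. The control $u$ is real and piecewise continuous, with no constraint on its amplitude. The state-to-state control time is
\[
\tau=\tau_{SS}^{(d)}=\sup_{\|\psi\|=\|\varphi\|=1}\ \inf\{T\ge0:\text{some control steers $\psi$ exactly to $\varphi$ in time $T$}\},
\]
with $\inf\emptyset=\infty$. Chambrion and Mendico \cite{CM} bounded $\tau$ from both sides for a random $B$, and deduced that it tends to zero as $d\to\infty$ when the drift spectrum grows fast enough. Our aim is to derive their estimates directly from the equation.

\subsection{Deterministic bounds and isotropic control operators}

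Write $B=PDP^\dagger$ with $P$ unitary and $D$ diagonal, and put $\tilde A=P^\dagger AP$. The pairs $(A,B)$ and $(\tilde A,D)$ have the same control time. Define
\[
g=\min_{k\ge2}|\tilde A_{1k}|,\qquad \sigma_j=\Big(\sum_{k\ne j}|\tilde A_{kj}|^2\Big)^{1/2}.
\]
Everything rests on the next two statements, which we prove in Section \ref{SEC_deterministic}.

\begin{proposition}[Upper bound]\label{PRO_upper}
If the eigenvalues of $B$ are rationally independent and $g>0$, then $\tau\le\pi/g$.
\end{proposition}

\begin{proposition}[Lower bounds]\label{PRO_lower}
If $\tau<\infty$, then for all $j\neq k$,
\[
\sigma_j\tau\ge\sqrt2\qquad\text{and}\qquad
\frac{|\tilde A_{jk}|}{2}\,\tau+\frac{\sigma_j\sigma_k+\sigma_k^2}{8}\,\tau^2\ge1 .
\]
\end{proposition}

We call a random $B\in\mathfrak u(d)$ \emph{isotropic} if its law is invariant under unitary conjugation and its eigenvalues are almost surely rationally independent. This includes the ensembles of \cite{CM}. Their eigenvalues have a joint density, and so almost surely avoid the countably many rational hyperplanes.

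\subsection{Main results}

We use the notation
\[
\bar\lambda_d=\frac1d\sum_{m=1}^d\lambda_m,\qquad
v_d=\frac1d\sum_{m=1}^d(\lambda_m-\bar\lambda_d)^2,\qquad
S_{d-1}=\sum_{m<d}\lambda_m^2 .
\]

\begin{theorem}[Spectrum-independent time estimates]\label{THE_universal}
Let $d\ge2$, $v_d>0$ and $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] For every $B\in\mathfrak u(d)$, we have $\displaystyle\tau\ge\frac{2-(d-1)^{-1/2}}{\sqrt{v_d}}$.
\item[(ii)] For isotropic $B$, with probability at least $1-\epsilon$, we have $\displaystyle\tau\le\frac{50}{\epsilon^{3/2}}\,\frac{d}{\sqrt{v_d}}$.
\item[(iii)] For isotropic $B$, with probability at least $1-\epsilon$, we have $\displaystyle\tau\ge\frac{\sqrt{2\epsilon}\;d}{\sqrt{\lambda_d^2+2dS_{d-1}}}$.
\end{enumerate}
\end{theorem}

Now fix a real sequence $\Lambda=(\lambda_m)_{m\ge1}$, not identically zero, with $|\lambda_1|\le|\lambda_2|\le\cdots$. The first regime of \cite{CM} is defined by $v_d>0$ and the Lyapunov condition $\sum_{m\le d}(\lambda_m-\bar\lambda_d)^4=o(d^2v_d^2)$. We shall not need this condition. The remaining hypotheses of \cite{CM} are as follows.

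\begin{assumption}[Uniformly geometric class]\label{ASS_geo}
There are $1<a\le b<\infty$ such that $a\le|\lambda_{m+1}|/|\lambda_m|\le b$ for all large $m$.
\end{assumption}

\begin{assumption}[Absolute dominance]\label{ASS_dom}
$S_{d-1}=o(\lambda_d^2)$ as $d\to\infty$.
\end{assumption}

\begin{assumption}[Quantitative dominance]\label{ASS_quant}
There is $K>0$ such that $S_{d-1}\le K\lambda_d^2/d$ for all large $d$.
\end{assumption}

\begin{theorem}[Time estimates in the three regimes]\label{THE_regimes}
Let $B$ be isotropic in each dimension, and let $\epsilon\in(0,1)$. In each case below there are $c_\epsilon,C_\epsilon>0$, depending only on $\epsilon$ and $\Lambda$, such that the displayed bounds hold with probability at least $1-\epsilon$ for all large $d$.
\begin{enumerate}
\item If $v_d>0$ for all large $d$, and in particular in the Lyapunov regime,
\[
\frac{2-\epsilon}{\sqrt{v_d}}\le\tau_{SS}^{(d)}\le C_\epsilon\frac{d}{\sqrt{v_d}} .
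\]
\item Under Assumption \ref{ASS_geo} or Assumption \ref{ASS_dom},
\[
c_\epsilon\frac{\sqrt d}{|\lambda_d|}\le\tau_{SS}^{(d)}\le C_\epsilon\frac{d^{3/2}}{|\lambda_d|}.
\]
\item Under Assumption \ref{ASS_quant},
\[
c_\epsilon\frac{d}{|\lambda_d|}\le\tau_{SS}^{(d)}\le C_\epsilon\frac{d^{3/2}}{|\lambda_d|}.
\]
\end{enumerate}
In the last two cases, $\tau_{SS}^{(d)}\to0$ in probability.
\end{theorem}

Theorem \ref{THE_regimes} contains all three main theorems of \cite{CM} (Theorems 2--4 there), whose upper bounds are $C_\epsilon d^{3/2}/\sqrt{v_d}$ and $C_\epsilon d^2/|\lambda_d|$.

\subsection{Example: polynomial spectra}

Take $\lambda_m=m^a$ with $a>0$, and $B$ isotropic. By Riemann sums, $v_d/d^{2a}$ tends to $(2a+1)^{-1}-(a+1)^{-2}>0$. Hence $\tau_{SS}^{(d)}=\mathcal O(d^{1-a})$ in probability. The control time therefore vanishes for every $a>1$, whereas \cite{CM} requires $a>3/2$.

For $a=3/2$, its vanishing is conjectured in \cite{CMcritical} as a consequence of a conjecture on minimal spanning trees. We obtain this consequence, with the rate $d^{-1/2}$. We do not address the conjecture on trees.

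\subsection{Contribution and relation to the literature}

The only earlier proof that we know of is that of \cite{CM}. Its upper bound starts from the spanning tree estimate of Chambrion \cite[Proposition 5]{C}. That estimate is obtained by relaxing the dynamics, isolating single couplings by averaging, and composing Givens rotations along the tree. The weight of the tree is then controlled through inverse moments of Gaussian and Gamma variables. Here one repeated move, which never switches off a coupling, replaces the relaxation, the averaging and the routing.

The lower bounds of \cite{CM} use a concentration lemma in the Lyapunov regime and the Weingarten calculus in the geometric regime. Here both follow from a single deterministic inequality. The only probability distribution that we compute with is the uniform one on a simplex. The limit laws of the couplings, also studied in \cite{CM}, are separate results which we do not revisit.

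Several ingredients are borrowed.
\begin{itemize}
\item Using strong pulses as instantaneous operations, and factoring them out to get lower bounds, is standard \cite{KBG,AC}.
\item The passage from approximate to exact steering is classical, and we follow \cite[Lemma 8]{C}. We check its rank condition with the sign changes used for decoupling in \cite{LABR}.
\item Greedily increasing the overlap with a target is the principle of Lyapunov control \cite{MRT}.
\item The first inequality of Proposition \ref{PRO_lower} is a weak form of the Mandelstam--Tamm bound \cite{MT}. For the synthesis of unitary operators, a deterministic lower bound in terms of the Hilbert--Schmidt norm appears in \cite{AC}; see \cite[Proposition 2]{C}.
\item The use of the expansion \eqref{EQ_pairs} and the choice of the index $J$ in Section \ref{SEC_universal} come from \cite{CM}.
\end{itemize}

\begin{remark}
The constant $2$ is deduced in \cite{CM} from the inequality $\tau\ge2/\sigma_j$, recalled in Proposition 1 there. That proposition cannot be used as printed: for $d=2$ it reads $2/|\tilde A_{12}|\le\tau\le\pi/(2|\tilde A_{12}|)$. Our argument uses both ends of a transfer, and shows that the asymptotic lower bound stated in \cite{CM} is nevertheless correct.
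\end{remark}

\subsubsection{Content of the paper}

Section \ref{SEC_prelim} states the classical facts that we use. Section \ref{SEC_deterministic} proves Propositions \ref{PRO_upper} and \ref{PRO_lower}, and Section \ref{SEC_time} proves Theorems \ref{THE_universal} and \ref{THE_regimes}. No result of \cite{C,CM,CMcritical} is assumed.

\section{Framework and Preliminaries}\label{SEC_prelim}

We write $e_j$ for the standard basis vectors, $E_{jk}$ for the matrix units, and $\mathbb T$ for the group of diagonal unitary matrices. Three textbook facts are used without proof.

\paragraph{Kronecker's theorem \cite[Chapter XXIII]{HW}.} If $D=i\,\mathrm{diag}(\omega_1,\dots,\omega_d)$ with rationally independent real $\omega_j$, then $\{e^{sD}:s\in\mathbb R\}$ is dense in $\mathbb T$.

\paragraph{Krener's theorem \cite{K}, \cite[Chapter 8]{AS}.} Suppose that the Lie algebra generated by a family of smooth vector fields spans every tangent space of a manifold. Then, from any point and for any $\eta>0$, the set reached by concatenating forward flows of these fields, with total time at most $\eta$, has nonempty interior.

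\paragraph{Uniform vectors \cite[Chapter 2]{M}.} If $\xi$ is uniform on the unit sphere of $\mathbb C^n$, then $(|\xi_m|^2)_m$ is uniform on the simplex $\{x_m\ge0,\ \sum_m x_m=1\}$. This applies to each row and each column of a Haar unitary matrix.

\medskip
For $s_m\ge0$ with $s=\sum_m s_m<1$, the conditions $x_m\ge s_m$ cut out a copy of the simplex scaled by $1-s$. Therefore
\begin{equation}\label{EQ_simplex}
\mathbb P\big(|\xi_m|^2\ge s_m\text{ for all }m\big)=(1-s)^{n-1}\ge1-ns .
\end{equation}

\section{Deterministic bounds}\label{SEC_deterministic}

In this section the system is written in the eigenbasis of $B$, as $\dot\psi=(\tilde A+uD)\psi$.

\subsection{Upper bound by phase alignment}

\begin{proof}[Proof of Proposition \ref{PRO_upper}]
\emph{Phases cost no time.} The constant control $s/\eta$ on $[0,\eta]$ has propagator $e^{\eta\tilde A+sD}$, which tends to $e^{sD}$ as $\eta\to0$. Call a \emph{word} any finite product of elements of $\mathbb T$ and of factors $e^{h\tilde A}$ with $h\ge0$. Its \emph{duration} is the sum of the numbers $h$. By Kronecker's theorem, a word of duration $T$ is a limit of propagators of piecewise constant controls whose durations tend to $T$.

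\emph{Approximate steering.} Fix $T>\pi/(2g)$ and $\rho\in(0,1)$, and let $h=T/N$ with $N$ a large integer. Given a unit vector $x$, choose $y\in\mathbb Tx$ such that $y_1$ and all the products $\tilde A_{1k}y_k$, $k\ge2$, are nonnegative reals. Then move to $x'=e^{h\tilde A}y$.

Put $r=|x_1|$ and $r'=|x'_1|$. Since $\tilde A$ is skew-Hermitian, $\tilde A_{11}$ is imaginary and $\|e^{h\tilde A}-I-h\tilde A\|\le h^2\|A\|^2$. Hence
\[
r'\ge\mathrm{Re}\,x_1'\ge r+h\sum_{k\ge2}|\tilde A_{1k}||x_k|-h^2\|A\|^2\ge r+hg\sqrt{1-r^2}-h^2\|A\|^2 .
\]
If $r\le\rho$, the convexity of $\arcsin$ on $[0,1]$ gives
\[
\arcsin r'-\arcsin r\ge\frac{r'-r}{\sqrt{1-r^2}}\ge hg-\frac{h^2\|A\|^2}{\sqrt{1-\rho^2}} .
\]
Repeat this move, starting from any unit vector $\psi$. If the first $N$ moves all began with $r\le\rho$, summation would give $\pi/2\ge Tg-T^2\|A\|^2/(N\sqrt{1-\rho^2})$, which is false for large $N$. So the first coordinate exceeds $\rho$ in modulus after fewer than $N$ moves. A last change of phase makes it positive. We obtain a word $W$ of duration at most $T$ with $\|W\psi-e_1\|\le\sqrt{2-2\rho}$.

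Apply the same argument to $-\tilde A$ and a target $\varphi$, and invert the resulting product. This gives a word $W'$ for $\tilde A$, of duration at most $T$, with $\|W'e_1-\varphi\|\le\sqrt{2-2\rho}$. Thus $\|W'W\psi-\varphi\|\le2\sqrt{2-2\rho}$. Since $\rho<1$ and $T>\pi/(2g)$ are arbitrary, the states reachable from $\psi$ within time $\pi/g+\eta$ are dense in the sphere, for every $\eta>0$.

\emph{Exact steering.} The real Lie algebra $\mathfrak g$ generated by $\tilde A$ and $D$ is stable under conjugation by every $e^{sD}$, hence by $\mathbb T$. With $R_k=I-2E_{kk}\in\mathbb T$, the map $X\mapsto(X-R_kXR_k)/2$ retains only the off-diagonal entries in row or column $k$. Applying the maps with indices $1$ and $k\ge2$ to $\tilde A$ leaves the nonzero entries $(1,k)$ and $(k,1)$. After conjugation by $\mathbb T$ and scaling, we get $F_k(z)=zE_{1k}-\bar zE_{k1}\in\mathfrak g$ for all $z\in\mathbb C$. These matrices and their brackets
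\[
[F_k(1),F_k(i)]=2i(E_{11}-E_{kk}),\qquad [F_k(z),F_l(1)]=zE_{lk}-\bar zE_{kl}\quad(l\ne k)
\]
span $\mathfrak{su}(d)$. As $SU(d)$ is transitive on the sphere, Krener's theorem applies to the fields $x\mapsto-\tilde Ax$ and $x\mapsto-(\tilde A+D)x$. It provides a nonempty open set of states that can be steered exactly to $\varphi$ within time $\eta$. By density, one of them is reachable from $\psi$ within time $\pi/g+\eta$. Hence $\tau\le\pi/g+2\eta$ for every $\eta>0$.
\end{proof}

\subsection{Lower bounds from the two ends of a transfer}

\begin{proof}[Proof of Proposition \ref{PRO_lower}]
Suppose that $u$ steers $e_j$ to $e_k$ in time $T$. Let $\Delta$ be the diagonal part of $\tilde A$, and set $\Theta(t)=t\Delta+\big(\int_0^tu\big)D$. Then $\phi=e^{-\Theta}\psi$ satisfies
\[
\dot\phi=H(t)\phi,\qquad H=e^{-\Theta}(\tilde A-\Delta)e^{\Theta},\qquad\phi(0)=e_j,\qquad\phi(T)=ze_k,
\]
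with $|z|=1$. The matrix $H$ is skew-Hermitian with zero diagonal, and its other entries have the same moduli as those of $\tilde A$. In particular $\|He_l\|=\sigma_l$ for all $l$.

For a constant vector $w$, we have $\frac{d}{dt}(\phi-w)=H(\phi-w)+Hw$. The propagator of $H$ is unitary, so Duhamel's formula, with $w=e_j$ and with $w=ze_k$, gives
\begin{equation}\label{EQ_ends}
\|\phi(t)-e_j\|\le\sigma_jt,\qquad\|\phi(t)-ze_k\|\le\sigma_k(T-t).
\end{equation}
At $t=T$, the first inequality reads $\sqrt2\le\sigma_jT$. Next, $|\dot\phi_k|=|\langle He_k,\phi\rangle|$, so \eqref{EQ_ends} yields both
\[
|\dot\phi_k(t)|\le|\tilde A_{jk}|+\sigma_j\sigma_kt\qquad\text{and}\qquad|\dot\phi_k(t)|\le\sigma_k^2(T-t).
\]
Integrating the former on $[0,T/2]$ and the latter on $[T/2,T]$, we find
\[
1=|\phi_k(T)-\phi_k(0)|\le\frac{|\tilde A_{jk}|}{2}\,T+\frac{\sigma_j\sigma_k+\sigma_k^2}{8}\,T^2 .
\]
Both claims follow, since we can take $T\le\tau+\eta$ for any $\eta>0$.
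\end{proof}

\section{Time estimates}\label{SEC_time}

\subsection{Time estimates for an arbitrary spectrum}\label{SEC_universal}

\begin{proof}[Proof of Theorem \ref{THE_universal}(i)]
We may assume $\tau<\infty$. By unitary invariance of the Hilbert--Schmidt norm,
\[
\sum_j\sigma_j^2=\sum_{j\ne k}|\tilde A_{jk}|^2\le\|\tilde A-i\bar\lambda_dI\|_{HS}^2=dv_d .
\]
Average over the $d(d-1)$ ordered pairs $j\ne k$. By Cauchy--Schwarz, the means of $\sigma_k^2$ and of $\sigma_j\sigma_k$ are at most $v_d$, and the mean of $|\tilde A_{jk}|$ is at most $\sqrt{v_d/(d-1)}$. The second inequality of Proposition \ref{PRO_lower} thus gives
\[
4\le\frac{2\tau\sqrt{v_d}}{\sqrt{d-1}}+\tau^2v_d\le\Big(\tau\sqrt{v_d}+\frac1{\sqrt{d-1}}\Big)^2.\qedhere
\]
\end{proof}

For (ii) and (iii), we may assume that $D$ is fixed, with rationally independent entries, and that $P$ is Haar distributed. Indeed, if $V$ is a Haar unitary independent of $B$, then $VBV^\dagger$ has the law of $B$. Conditionally on $B=P_0DP_0^\dagger$, its eigenvector matrix $VP_0$ is Haar distributed.

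\begin{proof}[Proof of Theorem \ref{THE_universal}(ii)]
We show that the vector $(\tilde A_{k1})_{k\ge2}$ is not too short and that its direction has no very small coordinate. Let $\delta=\epsilon/5$.

\emph{Length.} With $x_m=|P_{m1}|^2$,
\begin{equation}\label{EQ_pairs}
\sigma_1^2=\|\tilde Ae_1\|^2-|\tilde A_{11}|^2=\sum_m\lambda_m^2x_m-\Big(\sum_m\lambda_mx_m\Big)^2=\sum_{m<n}(\lambda_m-\lambda_n)^2x_mx_n .
\end{equation}
In particular $\sigma_1>0$ almost surely. Give the pair $m<n$ the weight $(\lambda_m-\lambda_n)^2$, so that the total weight is $d^2v_d$. Call the pair \emph{bad} if $\min(x_m,x_n)<\delta/d$. By \eqref{EQ_simplex}, each pair is bad with probability at most $2\delta$. By Markov's inequality, with probability at least $1-4\delta$ the bad pairs carry at most half of the weight. In that case \eqref{EQ_pairs} gives $\sigma_1^2\ge\delta^2v_d/2$.

\emph{Direction.} Let $\xi=(\tilde A_{k1}/\sigma_1)_{k\ge2}$. For $U\in U(d-1)$, replacing $P$ by $P\,\mathrm{diag}(1,U^\dagger)$ preserves the Haar measure and replaces $\xi$ by $U\xi$. So $\xi$ is uniform on the unit sphere of $\mathbb C^{d-1}$. By \eqref{EQ_simplex}, $\min_k|\xi_k|^2\ge\delta/d^2$ with probability at least $1-\delta$.

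With probability at least $1-\epsilon$ both estimates hold, and then $g^2=\sigma_1^2\min_k|\xi_k|^2\ge\epsilon^3v_d/(250\,d^2)$. Proposition \ref{PRO_upper} concludes, since $\pi\sqrt{250}<50$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THE_universal}(iii)]
Let $J$ be the almost surely unique index $j$ minimizing $|P_{dj}|$. By \eqref{EQ_simplex},
\[
\mathbb E|P_{dJ}|^2=\int_0^{1/d}(1-td)^{d-1}\,\mathrm dt=\frac1{d^2}.
\]
Permuting the first $d-1$ rows of $P$ changes neither $J$ nor the law of $P$. The numbers $\mathbb E|P_{mJ}|^2$, $m<d$, are therefore equal, hence at most $1/(d-1)\le2/d$. Consequently
\[
\mathbb E\,\sigma_J^2\le\mathbb E\sum_m\lambda_m^2|P_{mJ}|^2\le\frac{\lambda_d^2+2dS_{d-1}}{d^2}.
\]
The claim follows from Markov's inequality and the first inequality of Proposition \ref{PRO_lower}.
\end{proof}

\subsection{Time estimates in the three regimes}

\begin{proof}[Proof of Theorem \ref{THE_regimes}]
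Case 1 follows from Theorem \ref{THE_universal}(i) and (ii) once $d\ge1+\epsilon^{-2}$.

In case 2, there are $a>1$ and $m_0$ such that $|\lambda_{m+1}|\ge a|\lambda_m|>0$ for $m\ge m_0$. Under Assumption \ref{ASS_dom}, this holds with $a=2$ because $\lambda_{d-1}^2\le S_{d-1}=o(\lambda_d^2)$. For $d>m_0$, we deduce
\[
\frac{(1-a^{-1})^2}{2}\lambda_d^2\le\frac{(\lambda_d-\lambda_{d-1})^2}{2}\le dv_d\le\sum_{m\le d}\lambda_m^2\le\Big(m_0+\frac1{1-a^{-2}}\Big)\lambda_d^2 ,
\]
where the second inequality comes from the last two terms of $\sum_m(\lambda_m-\bar\lambda_d)^2$. Thus $v_d\asymp\lambda_d^2/d$, and the bounds follow from case 1. Since $|\lambda_d|$ grows at least geometrically, $d^{3/2}/|\lambda_d|\to0$, so $\tau_{SS}^{(d)}\to0$ in probability.

In case 3, Assumption \ref{ASS_dom} also holds, so case 2 provides the upper bound and the convergence. The lower bound is Theorem \ref{THE_universal}(iii), since $\lambda_d^2+2dS_{d-1}\le(1+2K)\lambda_d^2$. It remains to apply both bounds with $\epsilon/2$ in place of $\epsilon$.
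\end{proof}

\subsection{Concluding discussion}

Routing along a spanning tree costs a sum of $d-1$ inverse couplings. Phase alignment uses all the couplings of one vertex simultaneously and costs only the largest inverse among them, which accounts for the gain of $\sqrt d$. The upper and lower bounds of Theorem \ref{THE_regimes} still differ by a factor of order $d$ in cases 1 and 2, and of order $\sqrt d$ in case 3. We make no claim that either is sharp.

\begin{thebibliography}{99}

\bibitem{AC} A.~Agrachev and T.~Chambrion, \emph{An estimation of the controllability time for single-input systems on compact Lie groups}, ESAIM Control Optim. Calc. Var., 12 (2006), pp.~409--441.

\bibitem{AS} A.~Agrachev and Yu.~Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.

\bibitem{C} T.~Chambrion, \emph{Flux-based time bounds for harmonically degenerate quantum systems}, arXiv:2610.26205, 2026.

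\bibitem{CM} T.~Chambrion and C.~Mendico, \emph{Vanishing control times for single-input bilinear quantum systems under rapid drift spectral growth}, arXiv:2611.12502, 2026.

\bibitem{CMcritical} T.~Chambrion and C.~Mendico, \emph{Minimal control time of large generic quantum systems at critical spectral growth}, arXiv:2611.14091, 2026.

\bibitem{HW} G.~H. Hardy and E.~M. Wright, \emph{An Introduction to the Theory of Numbers}, 6th ed., Oxford University Press, 2008.

\bibitem{KBG} N.~Khaneja, R.~Brockett, and S.~J. Glaser, \emph{Time optimal control in spin systems}, Phys. Rev. A, 63 (2001), 032308.

\bibitem{K} A.~J. Krener, \emph{A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems}, SIAM J. Control, 12 (1974), pp.~43--52.

\bibitem{LABR} J.~Lee, C.~Arenz, D.~Burgarth, and H.~Rabitz, \emph{An upper bound on the time required to implement unitary operations}, arXiv:1905.11482, 2019.

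\bibitem{MT} L.~Mandelstam and I.~Tamm, \emph{The uncertainty relation between energy and time in non-relativistic quantum mechanics}, J. Phys. (USSR), 9 (1945), pp.~249--254.

\bibitem{M} E.~S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.

\bibitem{MRT} M.~Mirrahimi, P.~Rouchon, and G.~Turinici, \emph{Lyapunov control of bilinear Schr\"odinger equations}, Automatica, 41 (2005), pp.~1987--1994.

\end{thebibliography}
\end{document}
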